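# Group DRO with One Label per Group: Unlabeled Data in Place of Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (DRO) seeks one predictor with small loss on every group. The known semi-supervised guarantees for label-poor groups assume that each of them resembles a label-rich group. We show what is achievable with no such assumption. Given **one** labeled example and $O(\log k/\epsilon^2)$ unlabeled examples from each of $k$ arbitrary groups, and a class of VC dimension $d$, our algorithm has error at most $3\,\mathsf{OPT}+\epsilon$ on all but $\widetilde O(d/\epsilon)$ groups. The number of exceptions is optimal up to logarithms, whereas without unlabeled data every learner can fail on $\Omega(k)$ groups. The factor 3 is optimal even for improper randomized learners that know all marginals and receive $o(\log k)$ labels per group.

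More generally, we determine the optimal guarantee for every loss on finite alphabets, without symmetry or a triangle inequality. The same formula gives $9\,\mathsf{OPT}$ for the square loss and about $\mathsf{OPT}\log_2(1/\mathsf{OPT})$ for cross-entropy. Finally, under a sparse LPN assumption, no polynomial-time algorithm achieves our main guarantee, even with an oracle for weighted empirical risk minimization.

**Keywords:** semi-supervised learning, group DRO, min-max fairness, domain generalization

## 1. Introduction

A deployed model is often expected to work for each of many groups, such as regions, languages, hospitals or individual users. Group DRO formalizes this by minimizing the largest loss over the groups (Sagawa et al., 2020). As the groups become finer, a fixed labeling budget leaves most of them with almost no labels, while unlabeled data remain plentiful.

Awasthi, Kale and Pensia (2024) introduced semi-supervised group DRO for this situation. They assume that each *sparse* (label-poor) group has a *dense* (label-rich) neighbor whose optimal predictor is $\Delta$-suboptimal on it. With $O(\log k/\epsilon^2)$ labels per sparse group, pseudo-labeling then achieves loss $3\,\mathsf{OPT}+O(\Delta+\epsilon)$. They note that some relation between groups is needed to protect a given sparse group. They leave open the treatment of losses without symmetry and a triangle inequality.

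Dense neighbors need not exist, however. If a million labels are spread over a million users, then no group is dense, although the data set is large. We ask whether unlabeled data help in that case, when the groups are unrelated and the marginals say nothing about the labels. Our contributions are the following.

1. We obtain the factor 3 with no similarity assumption and no dense groups (Theorem 1). The groups on which the guarantee fails hold *in total* $\widetilde O(d/\epsilon)$ labels, about as many as one noiseless group needs to learn alone. For the conditional value at risk over groups, we obtain the factor 3 with no exceptions.
2. We give a formula for the best achievable guarantee under an arbitrary loss, with an algorithm that attains it and a lower bound against all learners (Theorems 4 and 6). In our setting, this settles the question about general losses.
3. For the square loss and convex classes, we obtain an analogous guarantee for min-max regret (Theorem 8).
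4. We show that dropping the similarity assumption has a computational price (Theorem 9).

### 1.1. Related Work

The closest work is that of Awasthi et al. (2024). Wegel et al. (2025) show that pseudo-labeling attains optimal trade-offs for Bregman losses, provided each task has enough labels to be learned alone. Multi-distribution learning achieves $\mathsf{OPT}+\epsilon$ from $\widetilde O((d+k)/\epsilon^2)$ adaptively requested labels (Peng, 2024; Zhang et al., 2024). Multi-group learning gives bounds on a group in terms of that group's own sample size (Tosh and Hsu, 2022; Okoroafor, 2026). None of these results applies with one label per group.

Guarantees for most groups appear in domain generalization (Blanchard et al., 2011). Dwork et al. (2025) use the same benchmark as we do. They achieve $\mathsf{OPT}+\epsilon$ on most domains from $O((d+\log k)/\epsilon^2)$ labels per domain. Aliakbarpour et al. (2024) learn a shared representation from very few samples per task, measuring error on average over tasks. For a single distribution, unlabeled data yield only limited worst-case savings (Ben-David et al., 2008; Golovnev et al., 2019).

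Our proofs build on several known ideas. Pairwise tests with a factor of 3 are familiar from density estimation (Devroye and Lugosi, 2001). There, unlike here, improper learning improves the factor to 2 (Bousquet et al., 2019). Disagreement on unlabeled data has been used for model selection (Schuurmans, 1997) and domain adaptation (Ben-David et al., 2010). Kearns et al. (2018) audit a predictor on a rich family of subsets. Our information-theoretic lower bounds use moment matching, as in Tian et al. (2017). The new ingredient is to use disagreement to decide *which groups should share their labels*.

### 1.2. Notation

Each group $g\in\mathcal G$ has a distribution $P_g$ on $\mathcal X\times\mathcal Y$, and $k=|\mathcal G|$. Predictions lie in a set $\mathcal A$, and $\mathcal F\subseteq\mathcal A^{\mathcal X}$. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is bounded unless stated otherwise. We write $\mathsf{Loss}_g(h)=\mathbf E_{P_g}[\ell(h(x),y)]$, averaging also over any randomness in $h$. We assume that benchmark minima are attained and ignore measurability issues.

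The data are $N$ independent *records* $(x_i,y_i,U_i)$. Record $i$ comes from a group $g_i$, which may be fixed or independently random. Given $g_i=g$, the example $(x_i,y_i)$ is drawn from $P_g$, and $U_i$ is an independent *bag* of $u$ i.i.d. points from the marginal of $P_g$. Let
$$n_g=\sum_i\Pr[g_i=g],\qquad n(B)=\sum_{g\in B}n_g .$$
For fixed $g_i$, $n(B)$ is the number of labels held by the groups in $B$. For i.i.d. $g_i$, $n(B)/N$ is the population mass of $B$, including groups that were never sampled.

Let $\Pi$ be the largest number of restrictions of $\mathcal F$ to $2N(u+1)$ points. For a confidence parameter $\delta$, set
$$\Gamma=\ln(4N\Pi/\delta).$$
For VC dimension $d\ge1$, Sauer's lemma gives $\Gamma=O(d\log(Nu+1)+\log(1/\delta))$. A real-valued class is first replaced by a finite cover. The letter $C$ denotes a sufficiently large absolute constant.

### 1.3. Metrics of Interest

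The main benchmark is $\mathsf{OPT}=\min_{f\in\mathcal F}\max_g\mathsf{Loss}_g(f)$.

A few outlying groups can make $\mathsf{OPT}$ large. We therefore also consider the average over the worst $\alpha$-fraction of groups (Williamson and Menon, 2019). For $v:\mathcal G\to\mathbb R_+$ and $\alpha\in(0,1]$, let
$$\mathsf{CVaR}_\alpha(v)=\max\Big\{\frac1{\alpha N}\sum_g q_gv_g:\ 0\le q_g\le n_g,\ \sum_gq_g=\alpha N\Big\}.$$
Set $\mathsf{CVaR}_0(v)=\max_gv_g$ and $\mathsf{OPT}_\alpha=\min_{f\in\mathcal F}\mathsf{CVaR}_\alpha(\mathsf{Loss}(f))$.

Finally, following Agarwal and Zhang (2022), let $\mathsf{Regret}_g(f)=\mathsf{Loss}_g(f)-L_g^*$, where $L_g^*$ is the best loss in the class on group $g$. The min-max regret is denoted $\mathsf{OPT_R}$.

### 1.4. Failure of Supervised Approaches

Without unlabeled data, the problem is impossible even for two hypotheses.

**Example 1.** Let $\mathcal X=\{x_0,x_1\}$ and $\mathcal F=\{f_0,f_1\}$, where $f_z(x_0)=0$ and $f_z(x_1)=z$. A group of type $t\in\{0,1\}$ with parameter $\theta$ puts mass $\theta$ on $(x_1,t)$ and the rest on $(x_0,0)$. Half of the groups have each type. Fix a small $\tau$ and draw a hidden bit $z$.

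- Each group of type $1-z$ has $\theta=\tau$.
- Each group of type $z$ independently has $\theta=1$ with probability $\tau$, and $\theta=0$ otherwise.

The classifier $f_z$ shows that $\mathsf{OPT}\le\tau$. One example from a group of type $t$ equals $(x_1,t)$ with probability $\tau$, whatever $z$ is. So the output of any learner with one example per group is independent of $z$. With probability at least $1/2$, it has error at least $1/2$ on all of the roughly $\tau k/2$ groups with $\theta=1$.

With $m$ examples per group, Lemma 12 supplies distributions of $\theta$ for which the same argument gives about $(\tau/2e)^mk/2$ failures. Thus, for fixed $\tau$, a polylogarithmic number of failures requires $\Omega(\log k)$ examples per group. We will see that only one of them needs a label.

## 2. Conflicts in Place of Structural Assumptions

If two classifiers disagree on more than a $2\tau$ fraction of a group, then one of them has error above $\tau$ there. Unlabeled data reveal this, but do not reveal which classifier is at fault.

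Now suppose that one of the two is the optimal classifier $f^*$ and that $\tau=\mathsf{OPT}$. Then *the same classifier is at fault in every such group*. The labels of all these groups can therefore be combined in one test, however different the groups are in other respects.

For a general loss, fix $\lambda\in[0,1]$ and define the *conflict* of $f$ and $f'$ on group $g$ by
$$D_g(f,f')=\mathbf E_{x\sim P_g}[\rho(f(x),f'(x))],\qquad \rho(a,b)=\inf_{y}\big[\lambda\ell(a,y)+(1-\lambda)\ell(b,y)\big].$$
It depends only on the marginal, and it is at most $\lambda\,\mathsf{Loss}_g(f)+(1-\lambda)\,\mathsf{Loss}_g(f')$. For the zero-one loss and $\lambda=1/2$, it is half the disagreement rate.

## 3. Algorithm

Since $f^*$ is unknown, the algorithm tests each candidate against every rival.

**Algorithm 1: Pooling by conflict**

*Input:* the records, $\mathcal F$, $\ell$, $\delta$, and parameters $\lambda,\alpha\in[0,1]$. Set $r=2+2\sqrt\Gamma$.

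1. For each $f,f'\in\mathcal F$ and each record $i$, compute $\widehat D_i(f,f')=\frac1u\sum_{x\in U_i}\rho(f(x),f'(x))$.
2. Let $S_m(f,f')$ be the $m$ records with the largest $\widehat D_i(f,f')$, breaking ties in favor of smaller indices.
3. Return $\widehat f\in\mathcal F$ minimizing
$$\mathsf{Score}(f)=\max_{f'\in\mathcal F}\ \max_{1\le m\le N}\ \frac{\sqrt{\sum_{i\in S_m(f,f')}\ell(f(x_i),y_i)}-2r}{\sqrt{\max(m,\alpha N)}} .$$

This is empirical group DRO over pooled groups, with a correction for small pools. It does not need to know $\epsilon$ or $\mathsf{OPT}$. For a finite class it runs in time polynomial in $|\mathcal F|$, $N$ and $u$.

## 4. Generalization Analysis

All upper bounds are proved in Appendix A. They hold for $\epsilon\in(0,1]$ under the condition
$$u\ge 32\ln(2N)/\epsilon^2,\qquad\text{and}\qquad \alpha=0\ \text{ or }\ \alpha N\ge C\Gamma/\epsilon^2. \tag{1}$$

**Theorem 1 (Arbitrary groups).** *Suppose $\mathcal A=\mathcal Y$ and $\ell$ is symmetric and satisfies the triangle inequality. Run Algorithm 1 with $\lambda=1/2$. Under (1), with probability at least $1-\delta$:*

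*(a) If $\alpha=0$, then*
$$n\big(\{g:\ \mathsf{Loss}_g(\widehat f)>3\,\mathsf{OPT}+\epsilon\}\big)\le C\Gamma/\epsilon .$$

*(b) If $\alpha>0$, then $\mathsf{CVaR}_\alpha(\mathsf{Loss}(\widehat f))\le3\,\mathsf{OPT}_\alpha+\epsilon$.*

With one label per group, part (a) leaves $\widetilde O(d/\epsilon)$ exceptional groups. With randomly sampled groups, it leaves a population mass of $\widetilde O(d/(\epsilon N))$. The dependence on $\epsilon$ is that of realizable learning, although the labels are arbitrary. The required bag size does not involve $d$.

If the sparse groups together hold fewer than $C\Gamma/\epsilon$ labels, part (a) says nothing about them. Proposition 7 shows that such an exemption is unavoidable. Similarity information, when available, can be added at no cost.

**Remark 2.** Suppose, as in the idealized setting of Awasthi et al. (2024), that for each $g$ in some set $\mathcal G_0$ we know the marginal and a predictor $t_g$ with $\mathsf{Loss}_g(t_g)\le L_g^*+\Delta$, where $\Delta$ is given. With $\alpha=0$, minimize the larger of $\mathsf{Score}(f)$ and
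$$\max_{g\in\mathcal G_0}\sqrt{\big(\mathbf E_{P_g}[\ell(f(x),t_g(x))]-\Delta\big)_+/2}.$$
Both terms are at most $\sqrt{\mathsf{OPT}}$ at $f^*$, by Proposition 11 and the triangle inequality. The proof of Theorem 1(a) uses only $\mathsf{Score}(\widehat f)\le\sqrt{\mathsf{OPT}}$, so it still applies. In addition, every $g\in\mathcal G_0$ has loss at most $3\,\mathsf{OPT}+2\Delta$.

### 4.1. Arbitrary Losses

The factor 3 comes from a chain with three links. Our prediction $a$ fits some labeling $y'$. The optimal prediction $b$ also fits $y'$. And $b$ fits the true label $y$. For any loss, the optimal guarantee is the worst outcome of such a chain.

**Definition 3.** Let
$$\Psi_\ell(\tau)=\sup\Big\{\inf_K\mathbf E[\ell(K(a),y)]\ :\ \mathbf E[\ell(a,y')]\le\tau,\ \ \mathbf E[\ell(b,y')]\le\tau,\ \ \mathbf E[\ell(b,y)]\le\tau\Big\}.$$
The supremum is over finitely supported laws of $(a,b,y,y')\in\mathcal A^2\times\mathcal Y^2$. The infimum is over randomized maps $K:\mathcal A\to\mathcal A$.

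**Theorem 4 (Every loss).** *Let $\mathcal A$ and $\mathcal Y$ be finite and $\tau>\min\ell$. There are $\lambda$ and $K$, depending only on $\ell$ and $\tau$, with the following property. If (1) holds and $\mathsf{OPT}_\alpha\le\tau-\epsilon$, then with probability at least $1-\delta$ the predictor $h=K\circ\widehat f$ satisfies:*

*(a) if $\alpha=0$, then $n(\{g:\mathsf{Loss}_g(h)>\Psi_\ell(\tau)\})\le C\Gamma/\epsilon^2$;*

*(b) if $\alpha>0$, then $\mathsf{CVaR}_\alpha(\mathsf{Loss}(h))\le\Psi_\ell(\tau)$.*

The standard losses on infinite alphabets can be handled directly.

**Proposition 5.**

1. *For the zero-one loss, or the absolute loss on $[0,1]$, $\Psi_\ell(\tau)=3\tau$ when $\tau\le1/6$.*
2. *For the square loss on $[0,1]$, $\Psi_\ell(\tau)=9\tau$ when $\tau\le1/36$.*
3. *For the cross-entropy $\ell(a,y)=\log_2(1/a_y)$ on fully supported distributions, and $0<\tau\le1/2$,*
$$\tau\log_2\frac{|\mathcal Y|-1}{\tau}\le\Psi_\ell(\tau)\le\tau\log_2\frac{8|\mathcal Y|}{\tau}.$$

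*In each case Theorem 4 holds with the stated upper bound in place of $\Psi_\ell(\tau)$. In the first two cases, $\lambda=1/2$ and $K$ is the identity. In the third, $K$ is label smoothing, the algorithm uses a clipped loss, and $\epsilon$ is divided by $\log_2(|\mathcal Y|/\tau)$ in (1) and in the count of exceptions.*

### 4.2. Lower Bounds

The results of this section are proved in Appendix B.

**Theorem 6.** *Let $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$ be any loss, let $\Psi_\ell(\tau)$ be finite, and let $\epsilon>0$. There are a finite class $\mathcal F$ and a constant $c\in(0,1)$, depending only on $\ell,\tau,\epsilon$, such that the following holds for all $m\ge1$ and $k\ge c^{-m}$.*

*Consider any learner that receives $m$ labeled examples and the exact marginal from each of $k$ groups, and outputs an arbitrary randomized predictor on $\mathcal X$. There is an instance with $\mathsf{OPT}\le\tau+\epsilon$ on which, with probability at least $1/2$, its output has loss at least $\Psi_\ell(\tau)-\epsilon$ on at least $c^mk$ groups.*

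The function $\Psi_\ell$ is concave, because it maximizes a concave function under linear constraints. It is therefore continuous on the interior of its domain, and Theorems 4 and 6 exhibit a sharp threshold. With one label per group and a fixed finite class, a target above $\Psi_\ell(\mathsf{OPT})$ can be met on all but $O(\log k)$ groups. In the worst case, a target below it is missed on $\Omega(k)$ groups.

The lower bound also applies to $\mathsf{CVaR}_\alpha$ for $\alpha\le c^m$. It leaves $k^{1-o(1)}$ failures for every $m=o(\log k)$, and this range of $m$ is tight (Appendix B.4). For cross-entropy, it shows that no constant factor is achievable.

The number of exceptions in Theorem 1 is also optimal up to logarithms.

**Proposition 7.** *Let $\epsilon\le1/8$ and $k\ge d/\epsilon$. There is a class of VC dimension $d$ such that every learner with one label per group and known marginals has, on some instance with $\mathsf{OPT}=0$, error above $\epsilon$ on $\Omega(d/\epsilon)$ groups in expectation.*

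### 4.3. Regret for the Square Loss

Regret is the better criterion when noise levels vary across groups. To control it, we charge a prediction for its excess loss over the midpoint between itself and its rival. Appendix A.5 gives the details.

**Theorem 8.** *Consider the square loss on $[0,1]$, with regret measured against a convex class $\overline{\mathcal F}$. Let $\mathcal F\subseteq\overline{\mathcal F}$ be a finite $\epsilon$-cover in the supremum norm, and assume (1) with $\alpha=0$. With probability at least $1-\delta$, a variant of Algorithm 1 satisfies*
$$\mathsf{Regret}_g(\widehat f)=O\Big(\mathsf{OPT_R}+\epsilon+\sqrt{L_g^*(\mathsf{OPT_R}+\epsilon)}\Big)$$
*for all $g$ outside a set $B$ with $n(B)\le C\Gamma/\epsilon^2$. If the optimal predictor of a group $g\notin B$ lies in the relative interior of $\overline{\mathcal F}$, its regret is at most $9\,\mathsf{OPT_R}+30\epsilon$.*

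This has the form of Theorem 6 of Awasthi et al. (2024), with their similarity parameter $\Delta$ replaced by $\epsilon$.

## 5. Computational Barriers

Pseudo-labeling can be implemented with a weighted empirical risk minimization (ERM) oracle. We show that the guarantee of Theorem 1 cannot. We use the following form of the sparse learning parity with noise (LPN) assumption. It originates with Alekhnovich (2003); see Bangachev et al. (2024) for evidence over general moduli.

**Assumption 1 (Sparse LPN).** Let $s\in\mathbb F_p^n$ be uniform. A sample consists of i.i.d. uniform indices $j_1,\dots,j_t\in[n]$, i.i.d. uniform nonzero coefficients $a_1,\dots,a_t\in\mathbb F_p$, and $b=\sum_la_ls_{j_l}+e$. The noise $e$ is zero with probability $1/2$ and uniform otherwise. For every constant $\sigma$ there is $t\ge2$ such that, for every fixed prime $p$, no $\mathrm{poly}(n)$-time algorithm distinguishes $n^\sigma$ such samples from samples with uniform $b$ with advantage $1/2$.

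**Theorem 9.** *Under Assumption 1, for all constants $\sigma\ge1$ and $\tau\in(0,1/16]$ there is $\gamma>0$ such that no polynomial-time algorithm solves the following task. The class consists of all Boolean functions on $d$ points, and $\mathsf{OPT}\le\tau$. The input is one labeled example and the exact marginal from each of $d^\sigma$ i.i.d. groups. With probability $2/3$, the output must have error at most $1/4$ on all but a $\gamma$ fraction of the population.*

Weighted ERM for this class is a pointwise majority vote, so an oracle does not help. Theorem 1 solves the same task from $O(d/\gamma)$ groups for large $d$. The proof is in Appendix C.

## 6. Conclusion and Future Work

Unlabeled data allow unrelated groups to share their labels. With one label per group, the achievable loss is $\Psi_\ell(\mathsf{OPT})$ outside a small set of groups, and no learner can guarantee less. It remains open which natural classes admit efficient algorithms, and whether the logarithms in $\Gamma$ can be removed. Another question is how much is gained when the predictor may inspect unlabeled data from its test group, a case that Theorem 6 does not cover.

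## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

P. Awasthi, S. Kale, and A. Pensia. Semi-supervised group DRO: Combating sparsity with unlabeled data. *ALT*, 2024.

K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? *COLT*, 2008.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

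O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.

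D. Schuurmans. A new metric-based approach to model selection. *AAAI*, 1997.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.

R. Williamson and A. Menon. Fairness risk measures. *ICML*, 2019.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## Appendix A. Proofs of the Upper Bounds

### A.1. A Deviation Bound

We need the Vapnik–Chervonenkis relative deviation bound for non-identical distributions (cf. Hanneke and Kpotufe, 2022). We include a proof for completeness.

**Lemma 10.** *Let $Z_1,\dots,Z_N$ be independent. Let $\mathcal H$ be a class of $[0,1]$-valued functions with at most $Q$ restrictions to any $2N$ points. Write $\widehat H=\sum_ih(Z_i)$ and $H=\mathbf E\widehat H$. For $t>0$,*
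$$\Pr\Big[\exists h\in\mathcal H:\ \big|\sqrt{\widehat H}-\sqrt H\big|>t+2\Big]\le\tfrac83\,Qe^{-t^2/2}.$$

**Proof.** Let $\widehat H'$ be the sum over an independent copy $Z_1',\dots,Z_N'$. For fixed $h$ with $H>0$, we have $\mathrm{Var}(\widehat H')\le H$ and $|\sqrt{\widehat H'}-\sqrt H|\le|\widehat H'-H|/\sqrt H$. By Chebyshev's inequality, $|\sqrt{\widehat H'}-\sqrt H|\le2$ with probability at least $3/4$. This is also true when $H=0$.

The probability in question is therefore at most $4/3$ times the probability that some $h$ has $|\sqrt{\widehat H}-\sqrt{\widehat H'}|>t$. That inequality implies $|\widehat H-\widehat H'|>t\sqrt{\widehat H+\widehat H'}$.

Condition on both samples and swap each pair $Z_i,Z_i'$ with probability $1/2$. The sum $\widehat H+\widehat H'$ is unchanged, and it is at least $\sum_i(h(Z_i)-h(Z_i'))^2$. Hoeffding's inequality bounds the probability by $2e^{-t^2/2}$ for each of the $Q$ restrictions. ∎

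### A.2. A Low Score Implies Few Conflicts

To cover regret as well, we allow the loss to depend on the rival's prediction. Let $\phi:\mathcal A^2\times\mathcal Y\to[0,1]$. Run Algorithm 1 with $\phi(f(x_i),f'(x_i),y_i)$ in place of $\ell(f(x_i),y_i)$, and with
$$\rho(a,b)=\inf_y\big[\lambda\phi(a,b,y)+(1-\lambda)\phi(b,a,y)\big].$$
The original algorithm is the case $\phi(a,b,y)=\ell(a,y)$. Writing $\Phi_g(f,f')=\mathbf E_{P_g}[\phi(f(x),f'(x),y)]$, we have
$$D_g(f,f')\le\lambda\Phi_g(f,f')+(1-\lambda)\Phi_g(f',f). \tag{2}$$

**Proposition 11.** *Let $f^*\in\mathcal F$ and $\tau\in[0,1]$ satisfy $\mathsf{CVaR}_\alpha(\Phi(f^*,f'))\le\tau$ for all $f'\in\mathcal F$. Let $\epsilon\in(0,1]$ and $u\ge8\ln(2N)/\epsilon^2$. With probability at least $1-\delta$, we have $\mathsf{Score}(f^*)\le\sqrt\tau$, and every $f\in\mathcal F$ with $\mathsf{Score}(f)\le\sqrt\tau$ satisfies the following.*

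*(a) Let $\alpha=0$ and $B=\{g:D_g(f,f^*)>\tau+\epsilon\}$. Then*
$$\sum_{g\in B}n_g\big(\Phi_g(f,f^*)-\tau\big)=O\big(\Gamma(\tau+\epsilon)/\epsilon\big).$$
*Moreover, $\Phi_g(f,f^*)-\tau>\epsilon$ on $B$, so $n(B)=O(\Gamma/\epsilon^2)$.*

*(b) If $\alpha N\ge C\Gamma/\epsilon^2$, then $\mathsf{CVaR}_\alpha(D(f,f^*))\le\tau+\epsilon$.*

**Proof.** Put $M=\alpha N$, and regard the index $i$ as part of record $i$.

*Uniform control of pools.* A *pool* is specified by $f,f'\in\mathcal F$, a threshold $s\in\mathbb R$ and an index $j\in\{0,\dots,N\}$. Its indicator $\chi_i$ equals 1 if $\widehat D_i(f,f')>s$, or if $\widehat D_i(f,f')=s$ and $i\le j$. On the observed data, the nonempty pools are exactly the sets $S_m(f,f')$. For a fixed pool, define
$$\widehat W=\sum_i\chi_i,\qquad \widehat V=\sum_i\chi_i\,\phi(f(x_i),f'(x_i),y_i),\qquad q_g=\sum_i\Pr[g_i=g,\ \chi_i=1].$$
Given the group, the bag is independent of the labeled example. Hence
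$$W:=\mathbf E\widehat W=\sum_gq_g,\qquad V:=\mathbf E\widehat V=\sum_gq_g\Phi_g(f,f').$$

On $2N$ records, the pair $(f,f')$ has at most $\Pi^2$ restrictions. For each restriction the pools are nested, so they select at most $2N+1$ subsets. The summands of $\widehat W$ and $\widehat V$ thus form a class with $Q\le6N\Pi^2$. By Lemma 10 with $t=2\sqrt\Gamma$, with probability at least $1-\delta$ every pool satisfies
$$\big|\sqrt{\widehat W}-\sqrt W\big|\le r,\qquad\big|\sqrt{\widehat V}-\sqrt V\big|\le r. \tag{3}$$
We work on this event. It covers all pools, so we may choose a pool after seeing the data. The quantities $q_g$, $V$ and $W$ always refer to expectations with the pool held fixed.

*The score of $f^*$.* For any weights $0\le q_g\le n_g$ with sum $W$,
$$\sum_gq_g\Phi_g(f^*,f')\le\tau\max(W,M). \tag{4}$$
This is immediate for $M=0$. For $M>0$, scale the weights down or pad them up so that they sum to $M$. By (3), (4) and $\tau\le1$, every pool of a pair $(f^*,f')$ has
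$$\sqrt{\widehat V}\le\sqrt{\tau\max(W,M)}+r\le\sqrt{\tau\max(\widehat W,M)}+2r.$$
Hence $\mathsf{Score}(f^*)\le\sqrt\tau$.

*Consequence of a low score.* Fix $f$ with $\mathsf{Score}(f)\le\sqrt\tau$. Abbreviate $\Phi_g=\Phi_g(f,f^*)$, $D_g=D_g(f,f^*)$ and $\widehat D_i=\widehat D_i(f,f^*)$. Every pool of $(f,f^*)$ satisfies
$$\sqrt V\le\sqrt{\tau\max(\widehat W,M)}+3r\le\sqrt{\tau\max(W,M)}+4r.$$
Factoring the difference of squares gives
$$V-\tau\max(W,M)\le8r\sqrt V. \tag{5}$$
Also, for a fixed pair and a bag drawn from group $g$, Hoeffding's inequality gives
$$\Pr[\widehat D_i\ge D_g+\epsilon/4]\le\tfrac1{2N},\qquad \Pr[\widehat D_i\le D_g-\epsilon/4]\le\tfrac1{2N}. \tag{6}$$

*Part (a).* Use the pool with $s=\tau+3\epsilon/4$ and $j=N$. Call $g$ *high* if $D_g>\tau+\epsilon/2$. By (6), the remaining groups have total weight $\sum q_g\le1$, and every $g\in B$ has $q_g\ge n_g/2$.

For a high group, (2) and $\Phi_g(f^*,f)\le\tau$ give $\Phi_g-\tau\ge D_g-\tau>\epsilon/2$. In particular, $\Phi_g-\tau>\epsilon$ on $B$. It also follows that $\Phi_g\le\kappa(\Phi_g-\tau)$ for high groups, where $\kappa=1+2\tau/\epsilon$.

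Let $E=\sum_{g\text{ high}}q_g(\Phi_g-\tau)$. Then $V-\tau W\ge E-1$ and $V\le\kappa E+1$. If $E\ge2$, inequality (5) yields $E/2\le8r\sqrt{2\kappa E}$. In either case $E\le512r^2\kappa$. The sum in (a) is at most $2E$, and $r^2=O(\Gamma)$.

*Part (b).* Let $s\ge0$ be the largest threshold with $\sum_i\Pr[\widehat D_i\ge s]\ge M$. The pool $(s,0)$ has $W\le M$, and the pool $(s,N)$ has $W\ge M$. Increasing $j$ by one adds at most 1 to $W$. So some $j$ gives $M\le W\le M+1$, and we use this pool.

Take any weights $0\le q_g'\le n_g$ with sum $M$, and let $\chi_i'=q'_{g_i}/n_{g_i}\in[0,1]$. Pointwise,
$$\chi_i'(\widehat D_i-s)\le(\widehat D_i-s)_+=\chi_i(\widehat D_i-s).$$
Sum over $i$ and take expectations. Using $sW\ge sM$ and then (6),
$$\sum_gq_g'D_g\le\mathbf E\sum_i\chi_i\widehat D_i\le\sum_gq_gD_g+\epsilon W/4+1.$$
By (2), (4), (5) and $V\le W$, we have $\sum_gq_gD_g\le\tau W+8r\sqrt W$. Therefore
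$$\sum_gq_g'D_g\le(\tau+\epsilon/4)(M+1)+8r\sqrt{M+1}+1\le(\tau+\epsilon)M,$$
where the last step uses $M\ge C\Gamma/\epsilon^2$. ∎

Since $\mathsf{Score}(\widehat f)\le\mathsf{Score}(f^*)$, the proposition applies to $\widehat f$.

### A.3. Proof of Theorem 1

Let $f^*$ attain $\tau=\mathsf{OPT}_\alpha$. Symmetry and the triangle inequality give $\ell(a,b)\le2\rho(a,b)$, and hence
$$\mathsf{Loss}_g(\widehat f)\le\mathsf{Loss}_g(f^*)+2D_g(\widehat f,f^*).$$
Apply Proposition 11 with accuracy $\epsilon/2$. Part (b) follows because $\mathsf{CVaR}_\alpha$ is monotone and sublinear.

For part (a), a group with loss above $3\tau+\epsilon$ has $D_g>\tau+\epsilon/2$. It contributes at least $n_g(2\tau+\epsilon)$ to a sum of nonnegative terms whose total is $O(\Gamma(2\tau+\epsilon)/\epsilon)$. Dividing by $2\tau+\epsilon$ proves the claim. ∎

### A.4. Proofs of Theorem 4 and Proposition 5

**Proof of Theorem 4.** The feasible laws in Definition 3 form a nonempty polytope, as do the maps $K$. The objective is bilinear. By the minimax theorem, a single $K$ has value at most $\Psi_\ell(\tau)$ on every feasible law.

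Apply linear programming duality to the maximization over laws for this $K$. It gives $\beta_0\in\mathbb R$ and $\beta_1,\beta_2,\beta_3\ge0$ such that, for all $a,b,y,y'$,
$$\mathbf E_K[\ell(K(a),y)]\le\beta_0+\beta_1\ell(a,y')+\beta_2\ell(b,y')+\beta_3\ell(b,y), \tag{7}$$
and $\beta_0+(\beta_1+\beta_2+\beta_3)\tau=\Psi_\ell(\tau)$.

Choose $\lambda=\beta_1/(\beta_1+\beta_2)$, or any $\lambda$ if the denominator is zero. Let $f^*$ attain $\mathsf{OPT}_\alpha$. Set $a=\widehat f(x)$ and $b=f^*(x)$ in (7), minimize over $y'$, and take expectations:
$$\mathsf{Loss}_g(K\circ\widehat f)\le\beta_0+(\beta_1+\beta_2)D_g(\widehat f,f^*)+\beta_3\,\mathsf{Loss}_g(f^*).$$
Both parts now follow from Proposition 11 at level $\mathsf{OPT}_\alpha$, since $\mathsf{OPT}_\alpha+\epsilon\le\tau$. ∎

**Proof of Proposition 5.** Finiteness of the alphabets was used only to find (7). For a $[0,1]$-valued loss, any inequality of that form bounds both $\Psi_\ell(\tau)$ and the algorithm's guarantee by $\beta_0+(\beta_1+\beta_2+\beta_3)\tau$.

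*Zero-one and absolute loss.* Inequality (7) holds with $K$ the identity and $\beta=(0,1,1,1)$. For the lower bound, draw $\xi$ uniformly from $[0,1]$. Take $a=0$, $y'=\mathbf 1[\xi\le\tau]$, $b=\mathbf 1[\xi\le2\tau]$ and $y=\mathbf 1[\xi\le3\tau]$. The best constant prediction has loss $3\tau$.

*Square loss.* By Cauchy–Schwarz, (7) holds with $K$ the identity and $\beta=(0,3,3,3)$. For the lower bound, draw a uniform sign $\zeta$. Take $a=\frac12$, and let $y',b,y$ equal $\frac12+\zeta\sqrt\tau$, $\frac12+2\zeta\sqrt\tau$ and $\frac12+3\zeta\sqrt\tau$. Then $\mathrm{Var}(y)=9\tau$.

*Cross-entropy.* Let $\Lambda=\log_2(|\mathcal Y|/\tau)\ge2$ and $\bar\ell=\min(\ell,\Lambda)$. Define $K(a)_y=(1-\tau)a_y+\tau/|\mathcal Y|$. Since $\log_2\frac1{1-\tau}\le2\tau$, we have $\ell(K(a),y)\le\bar\ell(a,y)+2\tau$.

If $y\ne y'$, then $b_yb_{y'}\le1/4$, so $\bar\ell(b,y)+\bar\ell(b,y')\ge2$. Hence, in all cases,
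$$\ell(K(a),y)\le2\tau+\bar\ell(a,y')+\tfrac\Lambda2\bar\ell(b,y')+\tfrac\Lambda2\bar\ell(b,y).$$
As $\bar\ell\le\ell$, this gives $\Psi_\ell(\tau)\le(\Lambda+3)\tau$. The proof of Theorem 4 attains this value when Algorithm 1 is run on $\bar\ell/\Lambda$ and analyzed at accuracy $\epsilon/\Lambda$.

For the lower bound, fix $\tau'<\tau$ and let $y'=1$. Let $y=1$ with probability $1-\tau'$, and otherwise let $y$ be uniform on the other labels. Take $a$ close to the point mass $\delta_1$ and $b$ close to $(\delta_1+\delta_y)/2$. This law is feasible. Its value is the entropy of $y$, which is at least $\tau'\log_2((|\mathcal Y|-1)/\tau')$. Let $\tau'\to\tau$. ∎

### A.5. Proof of Theorem 8

Use the algorithm of Appendix A.2 with $\alpha=0$, $\lambda=1/2$ and
$$\phi(a,b,y)=\tfrac12\Big(1+(a-y)^2-\big(\tfrac{a+b}2-y\big)^2\Big)\in[0,1].$$
The parallelogram identity gives $\rho(a,b)=\frac12+(a-b)^2/8$.

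The cover contains a function $f^*$ whose largest regret $R$ is at most $\min(1,\mathsf{OPT_R}+2\epsilon)$. Midpoints lie in $\overline{\mathcal F}$, so $\Phi_g(f^*,f')\le(1+R)/2$ for all $g$ and $f'$. Apply Proposition 11(a) with $\tau=(1+R)/2$. Outside a set $B$ with $n(B)=O(\Gamma/\epsilon^2)$, we obtain
$$\|\widehat f-f^*\|_g^2\le4R+8\epsilon,$$
where $\|\cdot\|_g$ is the norm of $L_2(P_g)$. By Cauchy–Schwarz,
$$\mathsf{Regret}_g(\widehat f)\le R+\|\widehat f-f^*\|_g^2+2\|\widehat f-f^*\|_g\sqrt{L_g^*+R},$$
which proves the first claim.

If the optimal predictor $f_g^*$ lies in the relative interior, first-order optimality gives $\mathsf{Regret}_g(f)=\|f-f_g^*\|_g^2$ on $\overline{\mathcal F}$. Then
$$\mathsf{Regret}_g(\widehat f)\le\big(\sqrt R+\sqrt{4R+8\epsilon}\big)^2\le3R+\tfrac32(4R+8\epsilon)\le9\,\mathsf{OPT_R}+30\epsilon.\qquad∎$$

## Appendix B. Proofs of the Lower Bounds

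### B.1. Moment Matching

**Lemma 12.** *For $m\ge1$ and $\kappa\in(0,1)$, there are finitely supported distributions $\nu_0$ on $[0,\kappa]$ and $\nu_1$ on $[0,1]$ with the same first $m$ moments, such that $\nu_1(\{1\})\ge(\kappa/2e)^m$.*

**Proof.** Let $\theta_j=\kappa j/m$ for $0\le j\le m$. By Lagrange interpolation, every polynomial $P$ of degree at most $m$ satisfies $P(1)=\sum_jw_jP(\theta_j)$, where $w_j=\prod_{l\ne j}\frac{1-\theta_l}{\theta_j-\theta_l}$. Moreover,
$$\sum_j|w_j|\le\sum_j\frac{(m/\kappa)^m}{j!\,(m-j)!}=\frac{(2m/\kappa)^m}{m!}\le(2e/\kappa)^m.$$
The measures $\sum_j(w_j)_+\delta_{\theta_j}$ and $\delta_1+\sum_j(-w_j)_+\delta_{\theta_j}$ agree on all such polynomials, including constants. Dividing by their common total mass gives $\nu_0$ and $\nu_1$. ∎

### B.2. Proof of Theorem 6

Fix a feasible law $\pi$ in Definition 3 with value $v\ge\Psi_\ell(\tau)-\epsilon/2$. Let $\ell_{\max}$ be the largest loss between a prediction and a label that occur in its support. We will choose an integer $R$, and then an integer $T\ge R$ and a number $\kappa\in(0,1)$.

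*The distributions.* A point $x$ consists of an $R$-element set $I\subseteq[T]$, a prediction $a$, and triples $(b_t,y_t,y_t')_{t\in I}$. Under the distribution $\mu$, the set $I$ is uniform, $a$ is drawn independently from $\pi$, and the triples are i.i.d. from $\pi(\cdot\mid a)$. Let $\mu_t$ be $\mu$ conditioned on $t\in I$.

The distribution $P_{t,\theta}$ draws $x\sim\mu_t$. It labels $x$ by $y_t$ with probability $\theta$, and by $y_t'$ otherwise. Define $f_t(x)=b_t$ if $t\in I$, and $f_t(x)=a$ otherwise. We write $\mathsf{Loss}(h,P)$ for the loss of $h$ on $P$.

*Every predictor fails on some $P_{t,1}$.* The density of $\mu_t$ with respect to $\mu$ is $(T/R)\mathbf 1[t\in I]$. So, for every randomized predictor $h$,
$$\frac1T\sum_t\mathsf{Loss}(h,P_{t,1})=\mathbf E_\mu\Big[\frac1R\sum_{t\in I}\ell(h(x),y_t)\Big].$$
Choose $\eta\in(0,1)$ with $(1-\eta)^2v\ge\Psi_\ell(\tau)-\epsilon$. By the law of large numbers, we can choose $R$ so that the following holds with probability at least $1-\eta$ given any $a$: each label $y$ has frequency at least $(1-\eta)\pi(y\mid a)$ among the $y_t$.

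On that event, the inner average is at least $(1-\eta)\inf_{a'}\mathbf E_\pi[\ell(a',y)\mid a]$, whatever $h(x)$ is. The displayed expression is therefore at least $(1-\eta)^2v$. Hence each $h$ has an index $t(h)$ with
$$\mathsf{Loss}(h,P_{t(h),1})\ge\Psi_\ell(\tau)-\epsilon. \tag{8}$$

*The benchmark is small.* Feasibility of $\pi$ gives $\mathsf{Loss}(f_z,P_{z,\theta})\le\tau$ for all $z$ and $\theta$. Now let $t\ne z$ and $\theta\le\kappa$. Under $P_{t,\theta}$, the function $f_z$ predicts $a$ and the label is $y_t'$, except with probability at most $R/T+\kappa$. Thus
$$\mathsf{Loss}(f_z,P_{t,\theta})\le\tau+\ell_{\max}(R/T+\kappa)\le\tau+\epsilon$$
for large enough $T$ and small enough $\kappa$.

*The random instance.* Take $2T$ disjoint copies of the domain. Let $\mathcal F$ contain all functions that equal some $f_t$ on each copy. Divide the $k$ groups as evenly as possible among the pairs $(j,t)\in[2T]\times[T]$.

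Draw $z_1,\dots,z_{2T}$ independently and uniformly from $[T]$. A group assigned to $(j,t)$ has distribution $P_{t,\theta}$ on copy $j$. Its parameter $\theta$ is drawn independently, from $\nu_1$ if $t=z_j$ and from $\nu_0$ otherwise. The function that equals $f_{z_j}$ on each copy $j$ shows that $\mathsf{OPT}\le\tau+\epsilon$ in every realization.

*The learner has no information about $z$.* The marginals do not depend on $\theta$. The probability of any sequence of $m$ labeled examples is a polynomial of degree at most $m$ in $\theta$. By Lemma 12, the learner's input is independent of $(z_j)$, and so is its output $h$.

Let $t_j(h)$ be the index in (8) for copy $j$. With probability $1-(1-1/T)^{2T}\ge1-e^{-2}$, some $j$ has $t_j(h)=z_j$.

Put $p=(\kappa/2e)^m$ and $c=\kappa/(2eC_T)$, where $C_T\ge8T^2$ is a large constant depending on $T$. Then $k\ge c^{-m}$ implies $pk\ge C_T$. In each pair $(j,z_j)$, the number of groups with $\theta=1$ is binomial with mean at least $pk/(4T^2)$. By the Chernoff and union bounds, with probability at least $3/4$ all $2T$ counts are at least $pk/(8T^2)\ge c^mk$.

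Both events hold with probability more than $1/2$, and then at least $c^mk$ groups satisfy (8). Averaging over the random instance gives a fixed instance with the same property. ∎

### B.3. Proof of Proposition 7

Let $\mathcal F$ contain all Boolean functions on $\{x_0,\dots,x_d\}$ that vanish at $x_0$. Label all groups by a uniformly random $f^*\in\mathcal F$. For each $j\in[d]$, create $\lfloor1/(8\epsilon)\rfloor$ groups with mass $4\epsilon$ on $x_j$ and the rest on $x_0$. All remaining groups are supported on $x_0$.

With probability at least $1/2$, no labeled example contains $x_j$. In that case, with conditional probability at least $1/2$, the output errs at $x_j$ at least half the time. Its error is then at least $2\epsilon$ on each group created for $j$. The expected number of such groups is at least $d\lfloor1/(8\epsilon)\rfloor/4$. Averaging fixes $f^*$. ∎

### B.4. The Range of $m$ in Theorem 6

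Suppose every group has a sample of $m\ge2\ln(2k/\delta)/\epsilon^2$ labeled examples. By Hoeffding's inequality for $f^*$, with probability at least $1-\delta$ the empirical min-max solution has empirical loss at most $\mathsf{OPT}+\epsilon/2$ on every group.

Apply Lemma 10 to the $k$ samples, with one function for each $f\in\mathcal F$ indicating that its empirical loss exceeds $\mathsf{OPT}+\epsilon/2$. For the empirical min-max solution, $\widehat H=0$. Each group with true loss above $\mathsf{OPT}+\epsilon$ contributes at least $1/2$ to $H$. For a finite class there are therefore only $O(\log(2|\mathcal F|/\delta))$ such groups, with probability at least $1-2\delta$. So the barrier of Theorem 6 disappears at $m=\Theta(\log k)$.

## Appendix C. Proof of Theorem 9

Let $t$ be given by Assumption 1 for the exponent $\sigma+2$. Choose the following constants:

- an integer $J_0$ with $(1-(\tau/4)^t/2)^{J_0}\le\tau/2$;
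- $J=\lceil4J_0t/\tau\rceil$ and $L=1+J(t-1)$;
- a prime $p$ with $J/(p-1)\le\tau/2$;
- $\gamma=p^{-L}/4$.

*The population.* Let $\mathcal X=[n]\times\mathbb F_p$, so that $d=np$. Call a point $(j,v)$ *correct* if $v=s_j$, and let $f^*$ be the indicator of the correct points. A random group is the multiset of $L$ i.i.d. uniform points.

To draw an example from a group, order its points at random. Let $x$ be the first point, and split the others into $J$ blocks of size $t-1$. For each block, form an LPN equation on the indices of $x$ and that block, using fresh coefficients and noise. Set $y=1$ if, for some block, the values $v$ of these $t$ points satisfy its equation. The marginal of $x$ is uniform on the multiset.

*The promise holds in every group.* If $x$ is incorrect, each equation is satisfied with probability at most $1/(p-1)$, because its first coefficient is a uniform nonzero element. This case contributes at most $\tau/2$ to the error of $f^*$.

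If at most $\tau L/2$ points of the group are correct, then correct points also contribute at most $\tau/2$. Otherwise, condition on $x$ being correct and reveal the first $J_0$ blocks in order. Including $x$, at most $J_0t\le\tau L/4$ points are used. So each new point is correct with conditional probability at least $\tau/4$.

Each of these blocks is therefore entirely correct and noiseless with conditional probability at least $(\tau/4)^t/2$. Any such block forces $y=1$. Thus $\Pr[y=0\mid x\text{ correct}]\le\tau/2$, and $\mathsf{OPT}\le\tau$.

*Simulating records.* Read one LPN sample, and continue reading until $J-1$ further samples share its first index. Attach one uniform value to the shared index, and independent uniform values to the other $J(t-1)$ index positions. This produces $L$ i.i.d. uniform points and their $J$ equations. Reveal only the multiset, the first point $x$, and $y$.

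Given the multiset, the ordering is uniform, so the record has the right distribution. Each record uses $O(n)$ samples in expectation. Hence $n^{\sigma+2}$ samples yield $d^\sigma+O(1)$ independent records with probability $1-o(1)$.

*The distinguisher.* Run the supposed learner within its time bound, and let $h(x)\in[0,1]$ be the probability that its output predicts 1. Let $\mathcal E$ be the set of groups on which $h$ has mean at least $1/2$. Use constantly many fresh records to estimate
$$\omega=\mathbf E\big[\mathbf 1[g\in\mathcal E]\,(y-1/8)\big]$$
to within $p^{-L}/64$, with probability at least $0.99$.

If the right-hand sides $b$ are uniform, then $\Pr[y=1\mid g]\le J/p\le1/8$ for every group. So $\omega\le0$.

Suppose instead that they come from a secret $s$ and that the learner succeeds. Call a group *good* if $h$ has error at most $1/4$ on it. On a good group, the means of $h$ and $y$ differ by at most $1/4$. Hence every good group in $\mathcal E$ has $\Pr[y=1\mid g]\ge1/4$.

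The groups whose points are all correct have mass $p^{-L}$ and satisfy $\Pr[y=1\mid g]\ge1-\tau$. The good ones among them therefore lie in $\mathcal E$. It follows that
$$\omega\ge\frac{p^{-L}-\gamma}8-\frac\gamma8=\frac{p^{-L}}{16}.$$
Thresholding the estimate at $p^{-L}/32$ distinguishes the two cases with advantage at least $2/3-0.02-o(1)>1/2$. This contradicts Assumption 1. ∎
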